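\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{question*}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example*}{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathfrak A}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{Sharp Dimension Dependence of Elliptic Regularity\\ in Spectral Barron Spaces}
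\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case spectral Barron norm of solutions of second-order elliptic PDEs on $\R^d$, $d\ge2$, whose leading coefficient is close to a constant and whose potential is uniformly positive. When the Barron bound on the lower-order coefficients exceeds an explicit threshold, the norm on a ball of large radius $R$ is $\exp(\Theta(d\log(1+R/d)))$. On the unit cube it is $\exp(\Theta(\sqrt d))$, and on the whole space it is unbounded. The optimal constant in the $n^{-1/2}$ approximation rate of cosine networks, taken over all subdomains, grows in the same way. If the leading coefficient may also have large Barron norm, the norm on the cube can be $\exp(\Omega(d))$.
\end{abstract}

\section{Introduction}

Grid-based methods for partial differential equations become unaffordable as the dimension $d$ grows. One alternative with provable error bounds is the two-layer network
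\begin{equation}\label{eq:net}
u_n(x)=\frac1n\sum_{i=1}^n a_i\cos(w_i\cdot x+b_i).
\end{equation}
By the argument of Barron~\cite{Bar}, the best such approximation has error at most $n^{-1/2}$ times a weighted $L^1$ norm of the Fourier transform of the target. For a PDE, the usefulness of this bound depends on how large that norm is for the solution.

Chen, Huang, Yang and Zhou~\cite{CHYZ} studied
\begin{equation}\label{eq:pde}
Lu:=-\nabla\cdot(A(x)\nabla u)+b(x)\cdot\nabla u+c(x)u=f\quad\text{on }\R^d
\end{equation}
in the spectral Barron spaces $\B^s$. They proved that $f\in\B^s$ implies $u\in\B^{s+2}$ when the variable part of $A$ is small. If the variable parts of $b$ and $c$ are small as well, their constant is independent of $d$. Otherwise it involves an inverse supplied by the Fredholm alternative, whose norm is not estimated.

\begin{question*}
How large can the Barron norm of the solution be when the lower-order coefficients are bounded in Barron norm, but not small?
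\end{question*}

\subsection*{Our Contribution}
We answer this question with lower and upper bounds that match up to a constant in the exponent. Precise statements are in Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\begin{theorem*}[Informal version]
Consider the equations of~\cite{CHYZ} with $c$ uniformly positive, $\|f\|_{\B^s}\le1$, and fixed bounds on the coefficients. Suppose that the Barron bound exceeds an explicit threshold. For $d\ge2$ and large $R$, the supremum of the $\B^{s+2}$ norms of the solutions on the ball of radius $R$ is
\[
\exp\bigl(\Theta(d\log(1+R/d))\bigr).
\]
\end{theorem*}

Thus the cost of large lower-order terms is exponential in the radius until $R$ reaches $d$, and polynomial in $R/d$, with degree of order $d$, afterwards. The lower bound is attained by Schr\"odinger operators. The upper bound allows variable $A$, $b$ and $c$, and needs no more smoothness than~\cite{CHYZ}.

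\begin{example*}
Consider $-\Delta u+(1+w)u=f$ with
\[
\|w\|_{\B^0}\le K,\qquad \sup|w|\le\tfrac1{100},\qquad\|f\|_{\B^0}\le1.
\]
For $K<1$, \cite[Corollary~2.5]{CHYZ} gives $\|u\|_{\B^2}\le2(1+K)/(1-K)$ in every dimension. For each $K>1$, the supremum of the $\B^2$ norms of the solutions is bounded in $d$ on the unit ball, is $\exp(\Theta(\sqrt d))$ on the unit cube, and is infinite on $\R^d$ for every $d\ge2$.
\end{example*}

We also quantify the role of the smallness assumption on $A$. If it is replaced by a sufficiently large Barron bound, the norm on the cube can be exponential in $d$ rather than in $\sqrt d$, even when $A$ is pointwise arbitrarily close to a constant (Theorem~\ref{thm:lead}).

\subsection*{Related Works}
Barron regularity was established for Schr\"odinger equations on a cube in~\cite{LLW} and on $\R^d$ in~\cite{CLLZ}. It was extended to first-order terms in~\cite{FL} and to further perturbative settings in~\cite{CLT1,CLT2}. Ji and Wang~\cite{JW} allow large leading coefficients in parabolic equations; their constants come from Wiener's lemma and compactness, and depend on the coefficients themselves. The sharpness results of Ming and Yu~\cite{MY} concern the order of regularity for singular potentials. The estimates of~\cite{CLL} concern approximate solutions. We know of no earlier determination of how the regularity constant for~\eqref{eq:pde} grows with the dimension or the domain.

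The mechanism behind our lower bound is classical. In the Wiener algebra, the norm of $1/c$ is not controlled by the norm and the infimum of $c$; see Nikolski~\cite{Nik}, and Ohrysko~\cite{Ohr} for the sharp threshold. The use of lacunary products to make exponentials large in that algebra is also standard~\cite{Kah}. Our contribution is to find how much of this effect survives diffusion and restriction to a ball. The upper bound borrows heat-semigroup Schauder estimates in the spirit of~\cite{CDP}, weighted Gaussian schemes in the spirit of~\cite{FTW}, and the use of finite propagation speed from~\cite{CGT}.

\subsection*{Organization of the Paper}
\begin{itemize}
\item Section~\ref{sec:main} states the results and outlines the proofs.
\item Section~\ref{sec:lower} constructs the examples.
\item Section~\ref{sec:upper} proves the matching upper bound.
\item Appendix~\ref{app} proves a resolvent estimate used in Section~\ref{sec:upper}.
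\end{itemize}

\section{Main Results and Outline of the Proof}\label{sec:main}

We normalize the Fourier transform by $g(x)=\int e^{i\omega\cdot x}\,\widehat g(\mathrm d\omega)$. We write $B_R$ for the open ball of radius $R$ about the origin, and $\Box_d=(-\frac12,\frac12)^d$.

\begin{definition}
For $s\ge0$, the space $\B^s$ consists of the real functions with $\widehat g\in L^1$ and
\[
\|g\|_{\B^s}=2^{s/2}\int(1+|\omega|^2)^{s/2}|\widehat g(\omega)|\dd\omega<\infty .
\]
For vectors and matrices we add the norms of the entries. The Banach algebra $\M^s$ consists of the complex functions for which $\widehat g$ is a measure and
\[
\|g\|_s=\int(1+|\omega|)^s\dd|\widehat g|<\infty.
\]
For open $\Omega$, we denote by $\|g\|_{\B^s(\Omega)}$ and $\|g\|_{s,\Omega}$ the infima of these norms over all extensions of $g|_\Omega$.
\end{definition}

Fix parameters $s\ge0$, $K>0$, $0<c_0<\alpha$ and $0<m\le\Gamma$. Unless otherwise indicated, constants depend only on these parameters, and never on $d$ or $R$.

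\begin{assumption}\label{ass}
The data of~\eqref{eq:pde} satisfy the following.
\begin{enumerate}[({A}1)]
\item $c=\alpha+w\ge0$ with $w\in\B^s$.
\item $b=\beta+v$ with $\beta$ constant and $v\in\B^s$.
\item $A=M+E$ with $M\ge mI$ constant, $M$ and $E$ symmetric, and $\|E\|_{\B^{s+1}}<\min\{\alpha,m\}$.
\item $c\ge c_0$, $|\beta|\le\Gamma$, $M\le\Gamma I$, $\|f\|_{\B^s}\le1$, and $\|E\|_{\B^{s+1}}+\|v\|_{\B^s}+\|w\|_{\B^s}\le K$.
\end{enumerate}
\end{assumption}

Conditions (A1)--(A3) are those of~\cite{CHYZ}, and (A4) fixes the size of the data. We use two known results. First, under (A1)--(A3), equation~\eqref{eq:pde} has a unique solution $u\in\B^{s+2}$ for each $f\in\B^s$ \cite[Theorem~2.4]{CHYZ}. Second, for an integer $k\ge0$, a bounded domain $\Omega$ and $n\ge1$,
\begin{equation}\label{eq:maurey}
\inf_{u_n}\|g-u_n\|_{H^k(\Omega)}\le\sqrt{|\Omega|/n}\;\|g\|_{\B^k(\Omega)},
\end{equation}
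where $u_n$ ranges over the networks~\eqref{eq:net}. This is \cite[Proposition~3.1]{FL}, applied to extensions of $g$.

Taking suprema over all equations that satisfy Assumption~\ref{ass}, set
\[
\mathcal C(\Omega)=\sup\|u\|_{\B^{s+2}(\Omega)},\qquad
\mathcal N(\Omega)=\sup\ \sup_{\Omega'\subset\Omega,\ n\ge1}\sqrt{n/|\Omega'|}\,\inf_{u_n}\|u-u_n\|_{H^{s+2}(\Omega')}.
\]
The second quantity is defined for integer $s$, with $\Omega'$ ranging over bounded domains. It is the best constant in the network estimate \cite[Corollary~2.7]{CHYZ} for domains inside $\Omega$. By~\eqref{eq:maurey}, $\mathcal N\le\mathcal C$. Finally, put
\[
\HH(d,R)=d\log(1+R/d).
\]

\begin{theorem}\label{thm:main}
There are constants $C$ and $R_0$ with the following properties.
\begin{enumerate}[(i)]
\item For all $d\ge1$ and $R\ge1$, we have $\mathcal C(B_R)\le e^{C\HH(d,R)}$.
\item If $K>2^{s/2}\alpha$, $d\ge2$ and $R\ge R_0$, then $\mathcal C(B_R)\ge e^{\HH(d,R)/C}$. For integer $s$, the same lower bound holds for $\mathcal N(B_R)$. It is attained with $A=mI$ and $b=0$.
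\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
For every $K$, the quantity $\mathcal C(B_1)$ is bounded independently of $d$. If $K>2^{s/2}\alpha$, then $\mathcal C(\R^d)=\infty$ for all $d\ge2$, and for all large $d$,
\[
e^{\sqrt d/C}\le\mathcal C(\Box_d)\le e^{C\sqrt d}.
\]
For integer $s$, these two bounds also hold for $\mathcal N(\Box_d)$.
\end{corollary}

\begin{theorem}\label{thm:lead}
Let $K>2^{(s+1)/2}m$ and $0<\eta<m$. There are $C$ and $R_0$, depending also on $\eta$, such that the following holds for $d\ge3$ and $R\ge R_0$. There are smooth $E$ and $f$ with
\[
\|E\|_{\B^{s+1}}\le K,\qquad\sup|E|\le\eta,\qquad\|f\|_{\B^s}\le1,
\]
where $E$ has a single nonzero entry, on the diagonal, such that the bounded solution of $-\nabla\cdot((mI+E)\nabla u)+\alpha u=f$ satisfies
\[
\|u\|_{\B^0(B_R)}\ge\exp\bigl(C^{-1}d\log(1+R^2/d)\bigr).
\]
For large $d$, one can instead arrange that $\|u\|_{\B^0(\Box_d)}\ge e^{d/C}$.
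\end{theorem}

\begin{remark}
(1) For $s=0$ and $\alpha\le m$, the threshold $K=\alpha$ is exactly the one below which \cite[Corollary~2.5]{CHYZ} gives a dimension-free bound. That smallness condition therefore cannot be relaxed to any $K>\alpha$.

(2) The statement of \cite[Theorem~2.4]{CHYZ} describes its constant as depending on the variable coefficients only through their norms. Corollary~\ref{cor:main} shows that it must depend on the coefficients themselves, as the formula in its proof does. The existence statement that we use is unaffected.

(3) The condition $c\ge c_0$ cannot be omitted from (i). Take $A=mI$, $b=0$, $w=-\alpha\chi$ and $f=2^{-s/2-1}\chi$, where $\chi=e^{-|x|^2/\rho^2}$. The Feynman--Kac formula gives $u(0)\to\infty$ as $\rho\to\infty$.

(4) The lower bound on $\mathcal N$ concerns the constant in the rate $n^{-1/2}$ on a suitable subdomain. It does not say that a fixed accuracy requires many neurons. We also do not prove an upper bound matching Theorem~\ref{thm:lead}.
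\end{remark}

For the lower bound, we spread a potential with small supremum and large Barron norm over $N$ coordinates. Each coordinate contributes a constant factor to the norm of the solution, provided that diffusion does not average it out. This requires wavelength $\sqrt N$ in each coordinate, and hence a ball of radius about $N$. The upper bound has three steps.
\begin{enumerate}[Step 1.]
\item We rewrite~\eqref{eq:pde}, up to a small error operator, in terms of a random walk with positive weights whose logarithms have bounded Barron norm.
\item We select a subspace of dimension $O(R)$. Along it, the walk forgets its starting point after $O(R)$ steps. Across it, high frequencies cancel along the path, and low frequencies are hardly visible on $B_R$. This bounds $\|u\|_{0,B_R}$.
\item An interior estimate, independent of the dimension, recovers the $s+2$ derivatives.
\end{enumerate}

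\section{Proof of the Lower Bounds}\label{sec:lower}

\subsection{A Periodic Example}

\begin{lemma}\label{lem:per}
Fix $0<\eta<a_0\le a_1<\kappa$. There are $\gamma,C_1,j_0>0$, depending only on these numbers, such that the following holds for each integer $j\ge j_0$, with $\eps=e^{-C_1j}$. There is a real trigonometric polynomial $W$ with
\[
\|W\|_0\le\kappa,\qquad\sup|W|\le\eta,\qquad\deg W\le\eps^{-1/4},
\]
and with this property. Let $N\ge2$ be even, let $a\in[a_0,a_1]$, and let $U$ be the $2\pi$-periodic solution of
\begin{equation}\label{eq:per}
\Bigl(-\frac\eps N\Delta+a-\frac1N\sum_{i=1}^NW(\theta_i)\Bigr)U=1 .
\end{equation}
Then there is $n\ge1$ such that, on $X=(-2\pi,2\pi)^N$,
\begin{equation}\label{eq:netlow}
\inf_{u_n}\|U-u_n\|_{L^2(X)}\ge e^{\gamma Nj/2}\sqrt{|X|/n}.
\end{equation}
\end{lemma}

\begin{proof}
Constants in this proof depend on $\eta,a_0,a_1,\kappa$.

\medskip\noindent\textbf{Construction of $W$.}
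Let $p(\theta)=\frac\kappa r\sum_{k=1}^r\pm\cos k\theta$, with Rudin--Shapiro signs and $r$ a large power of two. Then $\|p\|_0=\kappa$ and $\sup|p|\le\kappa\sqrt{2/r}\le\eta$. Since $p$ has mean zero, $\|e^{tp}\|_0=1+\kappa t+O(t^2)$. Fix $t,\gamma>0$ with $\|e^{tp}\|_0>e^{a_1t+2\gamma}$.

Write $e^{tp}=g_0+g_1$, where $g_0$ contains the frequencies $|k|<\ell/2$. Fix the integer $\ell$ so large that $\|g_0\|_0-\|g_1\|_0\ge e^{a_1t+2\gamma}$. For periodic $F$, the frequencies in the product $g_0(\theta)F(\ell\theta)$ do not overlap. Hence
\[
\|e^{tp(\theta)}F(\ell\theta)\|_0\ge(\|g_0\|_0-\|g_1\|_0)\|F\|_0 .
\]
Set $W(\theta)=\frac1j\sum_{i=0}^{j-1}p(\ell^i\theta)$. By induction,
\[
m_j:=\|e^{tjW}\|_0\ge e^{(a_1t+2\gamma)j}.
\]

\medskip\noindent\textbf{The Fourier mass of $U$.}
Let $\partial_\tau\psi_\tau=\eps\psi_\tau''+W\psi_\tau$ with $\psi_0=1$. For $\tau\le tj$ we have $\|(e^{\tau W})''\|_0\le e^{Cj}$, and this evolution has norm at most $e^{\kappa\tau}$ for $\|\cdot\|_0$. Duhamel's formula gives $\|\psi_\tau-e^{\tau W}\|_0\le\eps e^{Cj}$. Take $C_1$ so large that $\deg W\le\eps^{-1/4}$, that this error is at most $1/10$, and that the frequencies of $e^{tjW}$ beyond $1/\eps$ have total mass at most $1/10$.

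Define $\varrho(F)=\sum_{|k|\le1/\eps}\varrho_k\widehat F(k)$, where $\varrho_k$ is the conjugate of the complex sign of the $k$th coefficient of $e^{tjW}$. This functional has norm at most one and is real on real functions. For $tj-\frac1{4\kappa}\le\tau\le tj$,
\[
\|e^{\tau W}-e^{tjW}\|_0\le(e^{1/4}-1)m_j\le\tfrac3{10}m_j,
\]
and therefore $\varrho(\psi_\tau)\ge m_j/2$.

Since $0<\psi_\tau\le e^{\eta\tau}$, the solution of~\eqref{eq:per} is $U=N\int_0^\infty e^{-aN\tau}\prod_i\psi_\tau(\theta_i)\dd\tau$. Apply $\varrho$ in each variable. As $N$ is even, the resulting integrand is nonnegative. For large $j_0$ we obtain
\begin{equation}\label{eq:mass}
\sum_{|k|_\infty\le1/\eps}|\widehat U(k)|\ge N\int_0^\infty e^{-aN\tau}\varrho(\psi_\tau)^N\dd\tau\ge\frac N{4\kappa}2^{-N}e^{2\gamma Nj}\ge e^{\gamma Nj}.
\end{equation}

\medskip\noindent\textbf{Networks.}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the moduli of the Fourier coefficients of $U$, and put $B^2=\sup_{n\ge1}n\sum_{i>2n}\sigma_i^2$. Then $\sigma_1\le(a_0-\eta)^{-1}$ and $\sum_{2n<i\le4n}\sigma_i\le\sqrt2B$. The sum in~\eqref{eq:mass} has at most $e^{CNj}$ terms, so
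\[
e^{\gamma Nj}\le C+CBNj.
\]

Let $\theta,\theta'$ be independent and uniform on $(-\pi,\pi)^N$. The kernel $U(\theta+\theta')$ has singular values $\sigma_i$, whereas $u_n(\theta+\theta')$ has rank at most $2n$. The density of $\theta+\theta'$ is at most $2^N/|X|$. The Schmidt--Eckart--Young theorem therefore gives
\[
|X|^{-1}\|U-u_n\|_{L^2(X)}^2\ge2^{-N}\sum_{i>2n}\sigma_i^2 .
\]
Choose $n$ so that the last sum is at least $B^2/(2n)$. After enlarging $j_0$, this proves~\eqref{eq:netlow}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii), Corollary~\ref{cor:main} and Theorem~\ref{thm:lead}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(ii)}]
Apply Lemma~\ref{lem:per} with $a_0=a_1=\alpha$, $\eta=\alpha-c_0$ and $\alpha<\kappa<2^{-s/2}K$. Let $N\le d$ be even and put $\lambda=\sqrt{\eps/(mN)}$. The function $u_\infty(x)=U(\lambda x_1,\dots,\lambda x_N)$ solves
\[
-m\Delta u_\infty+(\alpha+w_\infty)u_\infty=1,\qquad w_\infty=-\frac1N\sum_{i=1}^NW(\lambda x_i).
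\]
To make the data decay, set $\chi=e^{-|x|^2/\rho^2}$, $w=\chi w_\infty$ and $f=2^{-s/2-1}\chi$. The frequencies of $w_\infty$ are at most $C\eps^{1/4}$. Thus, for large $j_0$ and then large $\rho$, we have $\|w\|_{\B^s}\le K$ and $\|f\|_{\B^s}\le1$. Also $\alpha+w\ge c_0$, so Assumption~\ref{ass} holds. By the Feynman--Kac formula, the solution $u$ tends to $2^{-s/2-1}u_\infty$ locally uniformly as $\rho\to\infty$.

Let $\Omega'$ be the product of $\lambda^{-1}X$ with a small ball in the remaining variables. A network restricts to a network on each slice. Hence~\eqref{eq:netlow} gives, for large $\rho$,
\begin{equation}\label{eq:low}
\sqrt{n/|\Omega'|}\,\inf_{u_n}\|u-u_n\|_{L^2(\Omega')}\ge C^{-1}e^{\gamma Nj/2}\ge e^{\gamma Nj/4},
\end{equation}
once $j_0$ is large. By~\eqref{eq:maurey} with $k=0$, the same quantity bounds $\|u\|_{\B^0(\Omega')}$ from below. It therefore bounds $\mathcal C(\Omega)$, and $\mathcal N(\Omega)$ for integer $s$, whenever $\Omega\supset\Omega'$.

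The set $\Omega'$ lies in the ball of radius $C_2Ne^{C_1j}$, for some constant $C_2$. Take $j_0$ to be an integer. Let $N$ be the largest even integer not exceeding $\min\{d,Re^{-C_1j_0}/C_2\}$, which is at least $2$ if $R_0$ is large. Let $j\ge j_0$ be maximal subject to $C_2Ne^{C_1j}\le R$. If the minimum is $d$, then $N\ge d/2$ and $j\ge C^{-1}\log(1+R/d)$. Otherwise $N\ge R/C$. In both cases $Nj\ge\HH(d,R)/C$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
The upper bounds follow from Theorem~\ref{thm:main}(i), because $\HH(d,R)\le R$ and $\Box_d\subset B_{\sqrt d}$. Letting $R\to\infty$ in part (ii) gives $\mathcal C(\R^d)=\infty$.

For the lower bound on the cube, take $N$ disjoint blocks of $\lfloor d/N\rfloor$ coordinates. Their normalized indicator vectors are orthonormal, and $\Box_d$ contains the open $N$-dimensional cube of side $\sqrt{\lfloor d/N\rfloor}$ along these vectors. Rotate the preceding example accordingly and take $j=j_0$. Its box has side $4\pi/\lambda\le C\sqrt N$, so it fits for some even $N\ge\sqrt d/C$. Now apply~\eqref{eq:low}.
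\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lead}}]
Apply Lemma~\ref{lem:per} with $a_0=m<a_1<\kappa<2^{-(s+1)/2}K$ and an even $N\le d-1$. Put
\[
C_3=\frac\alpha{a_1-m},\qquad\zeta^2=C_3N,\qquad\lambda^2=\frac{C_3\eps}m,\qquad a=m+\frac\alpha{\zeta^2}\in[a_0,a_1].
\]
Let the only nonzero entry of $E$ be $e_{dd}=-\frac1N\sum_{i\le N}W(\lambda x_i)$. By~\eqref{eq:per}, the function $\zeta^{-2}\cos(\zeta x_d)U(\lambda x_1,\dots,\lambda x_N)$ solves the equation with source $\cos(\zeta x_d)$.

Multiply $E$ and the source by $\chi$, and divide the source by $CN^{s/2}$. The norm conditions then hold for large $j_0$ and $\rho$. The bounded solutions converge locally uniformly as $\rho\to\infty$, by the maximum principle, interior estimates and uniqueness of bounded solutions. We obtain~\eqref{eq:low} on a product $\Omega'$ that is thin enough in $x_d$, since the additional power of $N$ is absorbed by enlarging $j_0$.

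This time the box has side at most $Ce^{C_1j}$, and so $\Omega'$ lies in a ball of radius $C\sqrt Ne^{C_1j}$. Choosing $N$ and $j$ maximal as before gives $Nj\ge C^{-1}d\log(1+R^2/d)$. For the cube, take $j=j_0$ and blocks of constant size among the first $d-1$ coordinates. This allows $N\ge d/C$.
\end{proof}

\section{Proof of the Upper Bound}\label{sec:upper}

\subsection{Basic Properties of Local Norms and Kernels}

Let $\Omega$ be bounded and open. The norm $\|\cdot\|_{0,\Omega}$ is submultiplicative. By the Hahn--Banach theorem, $\|g\|_{0,\Omega}$ is the supremum of $|\int g\psi|$ over $\psi\in C_c^\infty(\Omega)$ with $\sup_\omega|\int\psi e^{i\omega\cdot x}|\le1$. In particular, it satisfies Minkowski's integral inequality. For real $g$,
\begin{equation}\label{eq:equiv}
\|g\|_{\B^s(\Omega)}\le2^{s/2}\|g\|_{s,\Omega}.
\end{equation}
To see this, multiply the real part of an extension by $\chi+\psi(1-\chi)$, where $\chi=e^{-|x|^2/\rho^2}$ and $\psi\in C_c^\infty$ equals one on $\Omega$. The $\M^s$ norm of this factor tends to one as $\rho\to\infty$.

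Let $\A$ be the Banach algebra of operators
\[
Tg(x)=\iint e^{i\omega\cdot x}g(x+y)\dd\nu(\omega,y),
\]
where $\|T\|$ is the infimum of the total variations of the representing measures $\nu$. It contains the translations $\tau_y$, the convolutions with finite measures, and the multiplications by elements of $\M^0$. An operator $T\in\A$ has norm at most $\|T\|$ on bounded continuous functions, on $\M^0$, and for the norm $\sup_{x_0}\|g\|_{0,x_0+B_R}$.

We write $\partial_\theta T$ for the composition of $T$ with the derivative in the unit direction $\theta$, and $D_j$ for any product of $j$ such derivatives. Put
\[
[T]=\sup_{y\ne0}|y|^{-1/2}\|(\tau_y-1)T\|,\qquad H_t=e^{t\Delta}.
\]
With an absolute constant $C$,
\begin{equation}\label{eq:heat}
\|D_jH_t\|\le\sqrt{j!}\,(2t)^{-j/2},\qquad\|\partial_\theta H_tT\|\le Ct^{-1/4}[T].
\end{equation}
The first bound is the $L^2$ bound for a Wick product of $j$ standard Gaussians. For the second, factor out the one-dimensional heat kernel in the direction $\theta$ and use that its derivative has mean zero.

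Until Section~\ref{sec:final} we work in the variable $M^{-1/2}x$. This preserves $\|\cdot\|_0$ and changes radii by bounded factors. With $\mathbf e_i$ the coordinate vectors, each off-diagonal pair of entries of $E$ can be diagonalized in the directions $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$. We may therefore write
\begin{equation}\label{eq:form}
L=-\Delta-\sum_\iota\partial_\iota e_\iota\partial_\iota+\sum_\iota b_\iota\partial_\iota+c,
\end{equation}
with finitely many unit directions $\theta_\iota$, derivatives $\partial_\iota=\theta_\iota\cdot\nabla$, and real coefficients satisfying
\begin{equation}\label{eq:coef}
\sum_\iota\|e_\iota\|_0\le\frac{\|E\|_{\B^0}}m\le2^{-1/2},\qquad\sum_\iota\bigl(\|e_\iota\|_1+\|b_\iota\|_0\bigr)+\|c\|_0\le C .
\end{equation}

\begin{lemma}\label{lem:res}
There are a constant $\Lambda\ge1$ and an operator $P\in\A$ such that
\[
LP=\Lambda(1-P),\qquad u=Pu+\Lambda^{-1}Pf,\qquad
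\|P\|+[P]+\sup_\theta\bigl(\|\partial_\theta P\|+[\partial_\theta P]\bigr)\le C .
\]
\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{Reduction to a Weighted Random Walk}

\begin{proposition}\label{prop:walk}
There are constants $q\in(0,1)$, $\sigma>0$ and $K_1\ge1$ for which the following objects exist.
\begin{enumerate}[(1)]
\item A positive measure $\mu$ with $\int(1+|\omega|^2)\dd\mu\le K_1$.
\item A random pair $(\varphi,y)$, consisting of a real function and a vector, such that $|\widehat\varphi|\le\mu$ and $\EE e^{\varphi(x)}\le q$ for every $x$.
\item Operators $S,S'\in\A$ and functions $U,F,F'\in\M^0$, with $\|S\|<(1-q)/2$, $\|S'\|\le1/2$ and $\|F\|_0+\|F'\|_0\le C$, such that
\[
U=(Q+S)U+F,\qquad u=S'u+U+F' .
\]
Here $Qg(x)=\EE[e^{\varphi(x)}g(x+y+\sigma\zeta)]$, with $\zeta$ an independent standard Gaussian vector.
\end{enumerate}
\end{proposition}

\begin{proof}
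Put $\delta=\min\{c_0/10,1/2\}$. We choose three small constants $\eps$, $\eps'$ and $h$, in this order.

\medskip\noindent\textbf{Smoothing.}
Let $L_\eps$ be obtained by applying $H_\eps$ to the coefficients in~\eqref{eq:form}. For $a=e^{i\omega\cdot x}$ and $T\in\A$ with $[T]<\infty$,
\[
H_\eps(aT)-(H_\eps a)H_\eps T=2\int_0^\eps e^{-(\eps-t)|\omega|^2}H_t\bigl(a\,i\omega\cdot\nabla H_{\eps-t}T\bigr)\dd t .
\]
By~\eqref{eq:heat}, this operator has norm at most $C\eps^{1/4}[T]$, and each of its unit directional derivatives has norm at most $C|\omega|\eps^{1/4}[T]$. Integrating against the Fourier transforms of the coefficients, with $T=P$ and $T=\partial_\iota P$, we get
\[
\|L_\eps H_\eps P-\Lambda H_\eps(1-P)\|\le C\eps^{1/4}.
\]
The equation for $P$ shows that $\Delta P=S_0+\sum_\iota\partial_\iota S_\iota$ with $\|S_0\|+\sum_\iota\|S_\iota\|\le C$. Hence $\|H_\eps P-P\|\le C\eps^{1/2}$. Moreover, $D_jH_\eps P$ and $D_j\Delta H_\eps P$ have norm at most $C_\eps$ for $j\le4$.

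In nondivergence form,
\[
L_\eps=-\Delta-\sum_\iota e^\eps_\iota\partial_\iota^2+\sum_\iota b^\eps_\iota\partial_\iota+c^\eps,
\]
where $e_\iota^\eps=H_\eps e_\iota$, $b^\eps_\iota=H_\eps(b_\iota-\partial_\iota e_\iota)$ and $c^\eps=H_\eps c\ge c_0$. The $\M^2$ norms of these coefficients sum to at most $C_\eps$.

Let $J=(1-\eps'\Delta)^{-1}$. It has norm one, commutes with $\Delta$, and satisfies $J-1=\eps'J\Delta$. For $a\in\M^2$ and $j\le2$, the product rule gives $\|\Delta(aD_jH_\eps P)\|\le C_\eps\|a\|_2$. It follows that $\|(L_\eps J-JL_\eps)H_\eps P\|\le C_\eps\eps'$. We can therefore fix $\eps$ and $\eps'$ so that $T=JH_\eps P$ satisfies
\begin{equation}\label{eq:T}
\|T-P\|\le\delta,\qquad\|L_\eps T-\Lambda JH_\eps(1-P)\|\le\delta .
\end{equation}
The operators $D_jT$ and $D_j\Delta T$ for $j\le4$, and also $\Delta^2T$, now have norm at most $C$.

\medskip\noindent\textbf{Discretization.}
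Let $t$ be a standard real Gaussian and let $t_0$ be the median of $|t|$, so that $t_0^2<1/2$. Define
\[
\psi_1(t)=\sqrt{\pi/2}\,\operatorname{sign}t,\qquad\psi_2(t)=\frac{\operatorname{sign}(t^2-t_0^2)}{\EE|t^2-t_0^2|}.
\]
Both have mean zero, and $\EE t\psi_1=\EE t^2\psi_2=1$. The Gaussian density decreases in $|t|$, so
\[
\EE|t^2-t_0^2|=1-2\EE[t^2;|t|<t_0]\ge1-t_0^2/3\ge5/6.
\]
Thus $|\psi_2|\le6/5$.

Put $\ell^2=9h/5$ and $\sigma^2=h/5$. For a standard Gaussian vector $\xi$, set $y=\ell\xi$ and
\[
r(x)=\frac{10}9\sum_\iota e_\iota^\eps(x)\psi_2(\theta_\iota\cdot\xi)-\frac h\ell\sum_\iota b^\eps_\iota(x)\psi_1(\theta_\iota\cdot\xi)-hc^\eps(x).
\]
By~\eqref{eq:coef}, $|\widehat r|$ is dominated by a deterministic measure $\mu_0$ with bounded second moment and with mass at most $\frac43\cdot2^{-1/2}+C\sqrt h\le0.95$. Hence $\varphi=\log(1+r)$ is real and
\[
|\widehat\varphi|\le\mu:=\sum_{k\ge1}\mu_0^{*k}/k.
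\]
This measure satisfies (1). Also $\EE e^{\varphi(x)}=1-hc^\eps(x)\le q:=1-c_0h$, which gives (2).

We claim that
\begin{equation}\label{eq:cons}
\|(Q-1+hL_\eps)T\|\le Ch^{3/2}.
\end{equation}
The terms $1$ and $-hc^\eps$ of $1+r$ contribute $(1-hc^\eps)H_hT=(1+h\Delta-hc^\eps)T+O(h^2)$. For the other terms, write
\[
\EE[\psi_k(\theta\cdot\xi)\tau_{\ell\xi+\sigma\zeta}]=e^{h\Delta-\ell^2\partial_\theta^2/2}\,\EE[\psi_k(t)\tau_{\ell t\theta}],\qquad k=1,2.
\]
Taylor's formula in the single direction $\theta$ gives
\[
\EE[\psi_k(t)\tau_{\ell t\theta}]T=\frac{\ell^k}{k!}\partial_\theta^kT+O(\ell^{k+1}).
\]
The remaining exponential is a Gaussian average, and it changes $\partial_\theta^kT$ by $O(h)$. Summing over $\iota$ proves~\eqref{eq:cons}.

Fix $h$ so that $Ch^{1/2}\le\delta$ in~\eqref{eq:cons}. Put $U=Tu$, $S'=P-T$ and $F'=(1-P)u=\Lambda^{-1}Pf$. Then $u=S'u+U+F'$. By~\eqref{eq:T} and~\eqref{eq:cons},
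\[
(1-Q)U=h\Lambda JH_\eps F'+S_1u,\qquad\|S_1\|\le2\delta h.
\]
Substituting $u=(1-S')^{-1}(U+F')$ gives (3), with $\|S\|\le4\delta h<c_0h/2$.
\end{proof}

\subsection{The Local Norm of the Walk}

For a subspace $V\subset\R^d$, we write $\omega'$ for the projection of $\omega$ onto $V^\perp$.

\begin{lemma}\label{lem:flat}
Given $n_0\ge1$ and $\eta>0$, there is a subspace $V$ with $\dim V\le2K_1n_0/\eta$ such that
\begin{equation}\label{eq:flat}
\int(\theta\cdot\omega)^2\Bigl(1+\bigl(n_0^{-1}+|\omega'|^2\bigr)^{-2}\Bigr)\dd\mu\le\eta\quad\text{for all unit }\theta\in V^\perp .
\end{equation}
\end{lemma}

\begin{proof}
The quantity $\int\bigl((n_0^{-1}+|\omega'|^2)^{-1}-|\omega'|^2\bigr)\dd\mu$ lies in $[-K_1,K_1n_0]$ for every $V$. Adjoining $\theta$ to $V$ lowers $|\omega'|^2$ by $(\theta\cdot\omega)^2$. If $\theta$ violates~\eqref{eq:flat}, convexity shows that the quantity increases by more than $\eta$. Start from $V=\{0\}$ and adjoin such directions for as long as possible.
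\end{proof}

\begin{lemma}\label{lem:prod}
Let $0<\delta<1$. Let $\omega_1,\dots,\omega_k$ be i.i.d.\ with $|\omega_i|\le\eps$ and $\sup_{|z|\le R}\EE|\omega_i\cdot z|\le\delta^2$. Then, with an absolute constant $C$,
\[
\EE\Bigl\|\prod_{i=1}^k(e^{i\omega_i\cdot z}-1)\Bigr\|_{0,B_R}\le(C\delta)^ke^{R^2\eps^2/\delta^4}.
\]
\end{lemma}

\begin{proof}
Fix $\psi\in C_c^\infty(\R)$ equal to one on $[-1,1]$. Write $e^{it}-1=g_0+g_1$, where $g_0=\psi(t/\delta)(e^{it}-1)$. Since $e^{it}-1=it\int_0^1e^{irt}\dd r$, we have $\|g_0\|_0\le C\delta$. The function $g_1$ vanishes on $[-\delta,\delta]$, and $\|g_1\|_0\le C$. Let
\[
Z=\max_{|z|\le R}\sum_{i=1}^k\min\{1,|\omega_i\cdot z|/\delta\}.
\]
When the product is expanded, every term with more than $Z$ factors $g_1$ vanishes on $B_R$. Its norm is therefore at most $C^k\delta^{k-Z}$.

Symmetrization and the contraction principle give $\EE Z\le k\delta+2R\eps\sqrt k/\delta$. A maximum of sums of independent $[0,1]$-valued terms is self-bounding, and so satisfies $\EE e^{\lambda Z}\le\exp((e^\lambda-1)\EE Z)$ for $\lambda\ge0$ \cite[Theorem~6.12]{BLM}. Hence
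\[
\EE\delta^{-Z}\le\exp\bigl(k+2R\eps\sqrt k/\delta^2\bigr)\le\exp\bigl(2k+R^2\eps^2/\delta^4\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $p$ be the centered Gaussian density with covariance $\rho^2I$ on $\R^D$. For every $a>0$,
\[
\int_{\R^D}\|p(x-\cdot)\|_{0,B_R}\dd x\le(1+a)^{D/2}e^{R^2/(2a\rho^2)}.
\]
\end{lemma}

\begin{proof}
Rescale to $\rho=1$. If $x=(R+t)\theta$ with $t>0$ and $|\theta|=1$, then for $z\in B_R$,
\[
e^{-|x-z|^2/2}=e^{-t^2/2}\,e^{-t|R-\theta\cdot z|}\,e^{-|z-R\theta|^2/2}.
\]
The last two factors have norm one in $\M^0$. Thus $\|e^{-|x-\cdot|^2/2}\|_{0,B_R}\le e^{-(|x|-R)_+^2/2}$ for every $x$. Integrate, using $(|x|-R)_+^2\ge|x|^2/(1+a)-R^2/a$.
\end{proof}

\begin{proposition}\label{prop:wiener}
For $R\ge1$, we have $\sup_{x_0}\|u\|_{0,x_0+B_R}\le e^{C\HH(d,R)}$.
\end{proposition}

\begin{proof}
Since $u=(1-S')^{-1}(U+F')$, it suffices to estimate $U$. The properties in Proposition~\ref{prop:walk} are invariant under translation, so we take $x_0=0$. The series $U=\sum_{k\ge0}(Q+S)^kF$ converges uniformly.

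Represent $S$ by a measure of mass $s_0\le(1-q)/2$. Let $\mathcal W$ be a word with $n$ letters $Q$ and $n'$ letters $S$. We shall prove that, for each $\delta\in(0,1)$,
\begin{equation}\label{eq:word}
\|\mathcal WF\|_{0,B_R}\le e^{C_\delta\HH(d,R)}(qe^{C\delta})^ns_0^{n'}\|F\|_0 .
\end{equation}
Fixing $\delta$ with $qe^{C\delta}+s_0<1$ and summing over all words then finishes the proof.

Sample each letter independently, using the normalized variation measure for $S$. This gives
\[
\mathcal WF(z)=s_0^{n'}\EE\bigl[e^{\Theta(z)}\chi(z)\bigr],\qquad\Theta(z)=\sum_{i=1}^n\varphi_i(z+Y_i+\sigma W_{i-1}).
\]
Here $W_i=\zeta_1+\dots+\zeta_i$, and $Y_i$ is the sum of the other displacements made before the $i$th letter $Q$. The function $\chi$ is a translate of $F$ multiplied by a character and a unimodular constant. The walk $W$ is independent of the variables $(\varphi_i,Y_i)$. Each $\varphi_i$ is independent of its argument and of the earlier terms.

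Put $n_0=\lceil\min\{R,d\}\rceil\le C\HH(d,R)$. If $n\le n_0$, then $\|e^\Theta\|_0\le e^{K_1n_0}$ gives~\eqref{eq:word}. Assume $n>n_0$. If $R\ge d$, take $V=\R^d$. Otherwise take $V$ from Lemma~\ref{lem:flat}, with a constant $\eta=\eta(\delta)$ chosen below. A superscript $V$ denotes projection onto $V$.

\medskip\noindent\textbf{The directions in $V$.}
The vector $z^V+\sigma W_{n_0}^V$ has density $p(\cdot-z^V)$, where $p$ is Gaussian on $V$ with covariance $\sigma^2n_0I$. It is independent of the bridge $(W_i^V-\frac i{n_0}W_{n_0}^V)_{i\le n_0}$, of the later increments, and of all the remaining variables. Conditioning on its value $x$ yields
\[
\mathcal WF(z)=s_0^{n'}\int_Vp(x-z^V)\,\EE\bigl[e^{\Theta_1(z,x)}\chi(z,x)\,e^{\Theta_2(z',x)}\bigr]\dd x .
\]
The sum $\Theta_1$ contains the terms with $i\le n_0$, and
\[
\Theta_2(z',x)=\sum_{i>n_0}\varphi_i\bigl(z'+x+Y_i+\sigma(W_{i-1}-W_{n_0}^V)\bigr).
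\]
All positions remain affine functions of $z$. Therefore $\|e^{\Theta_1}\chi\|_0\le e^{K_1n_0}\|F\|_0$.

Apply Lemma~\ref{lem:gauss} with $\rho^2=\sigma^2n_0$. Use $a=1$ if $R<d$, and $a=R^2/(\sigma d)^2$ if $R\ge d$. In both cases the integral of the local norm of $p(x-z^V)$ is at most $e^{C_\delta\HH(d,R)}$. It remains to show, uniformly in $x$, that
\begin{equation}\label{eq:goal}
\EE\|e^{\Theta_2(\cdot,x)}\|_{0,B_R}\le e^{C_\delta n_0}(qe^{C\delta})^n .
\end{equation}
We suppress $x$ from now on. Successive conditioning gives
\begin{equation}\label{eq:visible}
\EE e^{\Theta_2(0)}\le q^{n-n_0}.
\end{equation}
If $R\ge d$, then $\Theta_2$ does not depend on $z$, and~\eqref{eq:goal} follows.

Suppose that $R<d$, so that $R\le n_0$. Write
\[
\Theta_2(z')=\int e^{i\omega'\cdot z}\sum_{i>n_0}a_i(\omega)e^{i\sigma\omega'\cdot W_{i-1}}\dd\mu(\omega),\qquad|a_i|\le1,
\]
where the $a_i$ are independent of the perpendicular increments $\zeta_j'$. Split the integral as $\Theta^{\rm lo}+\Theta^{\rm hi}$, according to whether $|\omega'|^2\le1/n_0$ or not.

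\medskip\noindent\textbf{Low frequencies.}
Let $\omega_1,\omega_2,\dots$ be i.i.d., with law obtained by projecting the low part of $\mu/K_1$ onto $V^\perp$ and placing the missing mass at zero. By~\eqref{eq:flat}, $\EE|\omega_1\cdot z|\le2\sqrt\eta\,R/n_0\le\delta^2$ on $B_R$, provided that $\eta\le\delta^4/4$. Expand the exponential and apply Lemma~\ref{lem:prod} with $\eps^2=1/n_0$. We obtain the deterministic bound
\begin{equation}\label{eq:lo}
\bigl\|e^{\Theta^{\rm lo}-\Theta^{\rm lo}(0)}\bigr\|_{0,B_R}\le\sum_{k\ge0}\frac{(nK_1)^k}{k!}(C\delta)^ke^{n_0/\delta^4}\le e^{C\delta n+n_0/\delta^4}.
\end{equation}

\medskip\noindent\textbf{High frequencies.}
Condition on everything except the $\zeta_j'$. Let $N\ge1$ be a constant. For each high frequency $\omega$, divide $\{n_0+1,\dots,n\}$ into consecutive blocks $I$ of length
\[
\tau(\omega)=\lceil N(1+|\omega'|^{-2})\rceil\le3Nn_0,
\]
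the last block possibly being shorter. Then
\[
\|\Theta^{\rm hi}\|_0\le\Phi:=\int_{\rm hi}\sum_I\Bigl|\sum_{i\in I}a_i(\omega)e^{i\sigma\omega'\cdot W_{i-1}}\Bigr|\dd\mu(\omega)\le K_1n .
\]
Each block sum has second moment at most
\[
\tau\sum_{j\in\mathbb Z}e^{-\sigma^2|\omega'|^2|j|/2}\le C\tau^2/N.
\]
There are at most $n/\tau+1$ blocks, so $\EE\Phi\le C(n+3Nn_0)/\sqrt N$. Fix $N=N(\delta)$ such that $\EE\Phi\le\delta n/2+C_\delta n_0$.

Changing one increment $\zeta_j'$ multiplies all later terms by a common phase. For each $\omega$, it therefore affects the modulus of at most one block sum. By the Cauchy--Schwarz inequality and~\eqref{eq:flat}, $\Phi$ is Lipschitz in $\zeta_j'$ with constant
\[
\sigma\sup_{\theta\in V^\perp,\ |\theta|=1}\int_{\rm hi}|\theta\cdot\omega|\,\tau(\omega)\dd\mu\le CN\sqrt\eta .
\]
As a function of all the increments, it is thus $CN\sqrt{\eta n}$-Lipschitz. Gaussian concentration \cite[Theorem~5.6]{BLM} gives
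\[
\mathbb P(\Phi>\delta n+C_\delta n_0)\le\exp\Bigl(-\frac{\delta^2n}{CN^2\eta}\Bigr)\le(qe^{-3K_1})^n,
\]
where the last inequality fixes our choice of $\eta$. Use~\eqref{eq:visible} outside this event, and $\Theta_2(0)+2\Phi\le3K_1n$ on it. This yields
\[
\EE e^{\Theta_2(0)+2\Phi}\le e^{2\delta n+2C_\delta n_0}q^{n-n_0}+q^n .
\]
Finally, $\|e^{\Theta^{\rm hi}-\Theta^{\rm hi}(0)}\|_0\le e^{2\Phi}$. Together with~\eqref{eq:lo}, this proves~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{sec:final}

We return to the original coordinates. Proposition~\ref{prop:wiener} gives $\|u\|_{0,B_R}\le e^{C_0\HH(d,R)}$ for $R\ge1$ and some constant $C_0$. Write the equation as
\[
-M:\nabla^2u=f+\mathcal Eu,\qquad\mathcal E=E:\nabla^2-(b-\operatorname{div}E)\cdot\nabla-c .
\]
For $\lambda\ge1$, let $\|g\|_*=\int(1+|\omega|)^s(\lambda^2+|\omega|^2)\dd|\widehat g|$. Since $\|E\|_{\B^s}\le2^{-1/2}\|E\|_{\B^{s+1}}$,
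\[
\|\mathcal Eg\|_s\le(m/\sqrt2+C/\lambda)\|g\|_* .
\]

Fix an even Schwartz function $\psi$ of exponential type at most one, with $0\le\psi\le1=\psi(0)$. Define the Fourier multipliers
\[
p_1(\omega)=\psi\bigl(\rho\sqrt{\omega\cdot M\omega}\bigr),\qquad p_2(\omega)=\frac{1-p_1(\omega)}{\omega\cdot M\omega}.
\]
By the Paley--Wiener--Schwartz theorem, their convolution kernels are supported in the closed ball of radius $r=\rho\sqrt\Gamma$. Moreover,
\[
u=p_1(D)u+p_2(D)(f+\mathcal Eu),\qquad0\le(\lambda^2+|\omega|^2)p_2\le m^{-1}+C\rho^2\lambda^2 .
\]
Choose $\lambda$ large, and then $\rho$ small, so that $\|p_2(D)\mathcal Eg\|_*\le\frac34\|g\|_*$ and $e^{C_0r}\le\frac54$. We also have $\|p_1(D)g\|_*\le C\|g\|_0$.

Let $\mathcal E_R$ be the infimum of $\|g\|_*$ over all extensions $g$ of $u|_{B_R}$. On $B_R$, each of the two terms in the formula for $u$ is unchanged when $u$ is replaced by an extension of $u|_{B_{R+r}}$. Consequently,
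\[
\mathcal E_R\le C+C\|u\|_{0,B_{R+r}}+\tfrac34\mathcal E_{R+r}.
\]
Iterate this inequality. The remainder tends to zero, because $\mathcal E_R\le\|u\|_*<\infty$ for all $R$. Since $\HH(d,R+t)\le\HH(d,R)+t$, we conclude that
\[
\mathcal E_R\le Ce^{C_0\HH(d,R)}\sum_{k\ge0}(15/16)^k.
\]
The theorem follows from~\eqref{eq:equiv} and $\HH(d,R)\ge\log2$. \qed

\appendix
\section{Proof of Lemma~\ref{lem:res}}\label{app}

Let $\Lambda\ge1$ and $G=(\Lambda-\Delta)^{-1}$. Constants in this appendix are independent of $\Lambda$. Let $X$ and $Y$ be the Banach subspaces of $\A$ with norms
\[
\|T\|_X=\Lambda^{1/4}\|T\|+[T],\qquad\|T\|_Y=\Lambda^{1/2}\|T\|_X+\sup_\theta\|\partial_\theta T\|_X .
\]
The equation $(\Lambda+L)T=1$ follows from
\begin{equation}\label{eq:fix}
T=G+\mathcal KT-\mathcal K'T,\qquad\mathcal K=\sum_\iota G\partial_\iota e_\iota\partial_\iota,\qquad\mathcal K'=G\Bigl(\sum_\iota b_\iota\partial_\iota+c\Bigr).
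\end{equation}
Using $G=\int_0^\infty e^{-\Lambda t}H_t\dd t$ and~\eqref{eq:heat}, we find $\|D_1G\|\le C\Lambda^{-1/2}$ and $\|G\|_{\A\to Y}\le C\Lambda^{-1/4}$. Hence $\|\mathcal K'\|_{Y\to Y}\le C\Lambda^{-1/2}$.

\medskip\noindent\textbf{Products of Riesz transforms.}
For $k\ge1$ we claim that
\begin{equation}\label{eq:riesz}
\|D_{2k}G^k\|_{X\to X}\le Ck^2 .
\end{equation}
Split $H_t=H_{t(1-1/(2k))}H_{t/(2k)}$, and put one derivative on the second factor. Since $\sqrt{(2k)!}\le2^kk!$, \eqref{eq:heat} gives
\[
\|D_jH_tT\|\le Ck\cdot k!\,t^{1/4-j/2}[T],\qquad j=2k,\ 2k+1 .
\]
Now use $G^k=\frac1{(k-1)!}\int_0^\infty t^{k-1}e^{-\Lambda t}H_t\dd t$. The case $j=2k$ yields $\|D_{2k}G^kT\|\le Ck^2\Lambda^{-1/4}[T]$. The two cases together yield
\[
\|(\tau_y-1)D_{2k}G^kT\|\le Ck^2[T]\int_0^\infty t^{-3/4}\min\{1,|y|t^{-1/2}\}\dd t\le Ck^2|y|^{1/2}[T].
\]
This proves~\eqref{eq:riesz}. In particular, $G\partial_\theta:X\to Y$ has norm at most $C$.

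\medskip\noindent\textbf{Multiplications and commutators.}
Multiplication by $a=e^{i\omega\cdot x}$ has norm at most $1+C(|\omega|^2/\Lambda)^{1/4}$ on $X$. For $Z=D_2G$, we have the commutator identity
\[
Za-aZ=(D_2a-aD_2)G+Za(2i\omega\cdot\nabla-|\omega|^2)G .
\]
It shows that $\|Za-aZ\|_{X\to X}\le C|\omega|\Lambda^{-1/2}$ for $|\omega|\le\sqrt\Lambda$. For larger $|\omega|$, the same bound follows from the triangle inequality. Therefore
\[
\|e_\iota\|_{X\to X}\le\|e_\iota\|_0+C\Lambda^{-1/4}\|e_\iota\|_1,\qquad\|Ze_\iota-e_\iota Z\|_{X\to X}\le C\Lambda^{-1/2}\|e_\iota\|_1 .
\]

\medskip\noindent\textbf{Conclusion.}
These bounds give $\|\mathcal K\|_{Y\to Y}\le C$. Furthermore,
\[
\mathcal K^{k+1}=\sum_{\iota_0,\dots,\iota_k}G\partial_{\iota_0}e_{\iota_0}Z_1e_{\iota_1}\cdots Z_ke_{\iota_k}\partial_{\iota_k},\qquad Z_j=\partial_{\iota_{j-1}}\partial_{\iota_j}G .
\]
Commute the multiplications past the $Z_j$, and apply~\eqref{eq:riesz} to $Z_1\cdots Z_k$. By~\eqref{eq:coef},
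\[
\|(\mathcal K-\mathcal K')^{k+1}\|_{Y\to Y}\le Ck^22^{-k/2}+C_k\Lambda^{-1/4}.
\]
Choose $k$, and then $\Lambda$, so that the right side is at most $1/2$. The Neumann series solves~\eqref{eq:fix} uniquely in $Y$, with a bounded norm. Put $P=\Lambda T$.

All these estimates also hold with $\M^0$ in place of $\A$. Both $u\in\B^2$ and $T(\Lambda u+f)$ belong to the corresponding space $Y$ and solve~\eqref{eq:fix} with first term $G(\Lambda u+f)$. They are therefore equal, which gives $u=Pu+\Lambda^{-1}Pf$. \qed

\end{document}
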